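\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{setting}{Setting}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ok}{\mathcal{O}_{p\times k}}
\newcommand{\Lvar}{\mathcal{L}_{\mathrm{var}}}
\newcommand{\Lrcs}{\mathcal{L}_{\mathrm{RCS}}}
\newcommand{\Lreg}{\mathcal{L}_{\mathrm{reg}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{A half-space proof of the robustness of worst-case PCA}
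\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data come from several domains, a subspace can be chosen to perform well in the least favorable one. Fries, Reichstein, Blei, and Peters showed that, for six different losses, this choice is also worst-case optimal over every domain whose (possibly normalized) covariance is a convex combination of the observed ones. We prove their theorem in full, for all six losses at once, from one observation: the covariances on which a given subspace meets a given loss bound form an intersection of half-spaces. We also give short proofs of their finite-sample and matrix completion guarantees. The former no longer need a uniqueness assumption, and the latter now holds with the best possible constant.
\end{abstract}

\section{Introduction}
A low-dimensional representation is often learned at a few sites and then used at others, where the covariance of the data is different. Principal component analysis (PCA) of the pooled data controls only an average over the observed sites. Worst-case PCA instead takes source distributions $P_1,\dots,P_E$ on $\R^p$ and solves
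\begin{equation}\label{eq:wc}
  \min_{V\in\Ok}\ \max_{1\le e\le E}\ \cL(V;P_e)
\end{equation}
over the set $\Ok$ of $p\times k$ matrices with orthonormal columns. The loss $\cL$ is the negative explained variance, the reconstruction error, or the regret, each with or without division by the total variance.

The main theorem of \citet{fries} says that the maximum in~\eqref{eq:wc} does not grow when we add all targets whose covariance lies in the convex hull of the source covariances. (For the normalized losses, covariances are first scaled to unit trace.) Solutions of~\eqref{eq:wc} are therefore worst-case optimal over these targets, whereas pooled and separate PCA need not be.

Our proof reads each loss as a comparison of $V$ with a set of benchmarks: keeping no direction, keeping all directions, or keeping any $k$ directions. A loss is at most $t$ exactly when no benchmark explains more than $t$ units of variance beyond what $V$ explains. This is a system of linear inequalities in the covariance. If the sources satisfy it, so does their convex hull.

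\subsection{Related work}
\paragraph{Worst-case PCA.}
Objectives of the form~\eqref{eq:wc} were proposed in the context of fairness by \citet{samadi} and \citet{tantipongpipat}. The guarantees considered here are due to \citet{fries}. Their proof expands the reconstruction error in the weights of the convex combination and treats the regret by a second calculation, which compares a minimum of sums with a sum of minima. The changes needed for the other four losses are left to the reader.

\paragraph{Mixtures of domains.}
That an expected loss over mixtures of distributions is largest at one of the components underlies group distributionally robust optimization \citep{sagawa}. \citet{wang} formulate PCA over such mixtures and include a separate lemma for the regret. \citet[Theorem~3]{freni} prove the analogous result in regression by Bauer's maximum principle, again with a separate step for the regret.

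\paragraph{Origin of the tools.}
The tools below are classical. Sublevel sets of a supremum of linear functions are convex \citep[Sections~3.2.3 and~3.4]{boyd}, and regret relative to a prescribed set of benchmarks is used in portfolio optimization \citep{simoes}. The step from uniform convergence to consistency is standard \citep[Section~5.2]{vdv}. The pointwise least-squares inequality in our completion proof is a case of the angle bound for oblique projections of \citet{unser}; see \citet[Corollary~3.5]{adcock} for its sharp form. Our contribution is to arrange the proofs around these facts, and we derive each of them where it is needed.

\subsection{Contributions and outline}
We prove the main theorem of \citet{fries}, including its normalized version, by an argument that does not distinguish between losses. The original proof is already elementary, and it too rests on convexity. What we remove are its loss-specific calculations, both those written out and those omitted. The savings are larger for the two accompanying guarantees. Table~\ref{tab} compares the proofs. No result of \citet{fries} is used, and beyond basic linear algebra and analysis we need only the law of large numbers.

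\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.2\linewidth}p{0.39\linewidth}p{0.33\linewidth}@{}}
\toprule
Result & \citet{fries} & This paper\\
\midrule
Main theorem, i)--iii) & Two calculations; four further losses left to the reader & One intersection of half-spaces for all six losses\\[3pt]
Main theorem, iv) & Example in $\R^3$, evaluated for explained variance & Two axes in $\R^2$, where the six losses agree up to a constant\\[3pt]
Finite samples & Bounds loss by loss, Weyl's inequality, uniqueness assumed & One Cauchy--Schwarz bound, uniqueness not needed\\[3pt]
Completion & Inverse Gram matrix, Neumann series, quadratic inequality & Pythagoras and Cauchy--Schwarz, sharp constant\\
\bottomrule
\end{tabular}
\caption{Ingredients of the original proofs and of the proofs given here.}
\label{tab}
\end{table}

Section~\ref{sec:setting} defines the losses and writes them in a common form. Section~\ref{sec:robust} states the main theorem and its finite-sample counterpart, and Section~\ref{sec:mc} turns to matrix completion. Appendix~\ref{app} contains the proofs.

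\subsection{Notation}
Observations are row vectors in $\R^{1\times p}$, and $1\le k\le p$. For symmetric matrices, $\langle A,B\rangle:=\Tr(AB)$, and $\|\cdot\|_F$ is the associated norm. For $V\in\Ok$, we write $\Pi_V:=VV^\top$ for the orthogonal projector onto its column space and $V^{(i)}$ for its $i$-th row. We put $d(V,W):=\|\Pi_V-\Pi_W\|_F$ and denote the convex hull by $\conv$.

\section{Worst-case PCA and its losses}\label{sec:setting}
\subsection{Setting and a motivating example}
All data distributions $P$ in this paper have mean zero and a finite covariance $\Sigma_P:=\Ex_P[\mathbf{x}^\top\mathbf{x}]$ with $\Tr(\Sigma_P)>0$.

\begin{setting}[Sources]\label{set:pop}
We are given distributions $P_e$, $e\in\E:=\{1,\dots,E\}$, with covariances $\Sigma_e$, and positive weights $w_e$ that sum to one.
\end{setting}

A rank-$k$ PCA solution for $\Sigma$ is a maximizer of $\Tr(V^\top\Sigma V)$ over $\Ok$. There are two baselines. \texttt{poolPCA} returns a PCA solution for $\sum_e w_e\Sigma_e$. \texttt{sepPCA} returns a PCA solution for the source whose optimal explained variance is smallest, with ties resolved by the lowest index.

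\begin{example}\label{ex}
Let $p=E=2$, $k=1$, and $w_1>w_2$. Let $P_1$ be uniform on $\pm(1,0)$ and $P_2$ uniform on $\pm(0,1)$, so that
\[
  \Sigma_1=\diag(1,0),\qquad \Sigma_2=\diag(0,1).
\]
A unit vector $v$ explains variance $v_e^2$ in domain $e$. Both baselines return $\pm(1,0)^\top$, which explains nothing in the second domain. The vector $(1,1)^\top/\sqrt2$ explains $1/2$ in each.
\end{example}

\subsection{A common form for the six losses}
Explained variance, reconstruction error, and regret are defined by
\begin{gather*}
  \Lvar(V;P):=\Tr(V^\top\Sigma_PV),\qquad
  \Lrcs(V;P):=\Ex_P\|\mathbf{x}-\mathbf{x}\Pi_V\|_2^2,\\
  \Lreg(V;P):=\Lrcs(V;P)-\min_{W\in\Ok}\Lrcs(W;P).
\end{gather*}
Problem~\eqref{eq:wc} with $\cL=-\Lvar$, $\Lrcs$, or $\Lreg$ is called \texttt{minPCA}, \texttt{maxRCS}, or \texttt{maxRegret}, respectively. Dividing these three losses by $\Tr(\Sigma_P)=\Ex_P\|\mathbf{x}\|_2^2$ gives the three normalized losses. All six are continuous in $V$ and $\Ok$ is compact, so~\eqref{eq:wc} has a solution.

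Since $\|x-x\Pi_V\|_2^2=x(I_p-\Pi_V)x^\top$, the definitions of $-\Lvar$, $\Lrcs$, and $\Lreg$ read
\[
  \langle 0-\Pi_V,\Sigma_P\rangle,\qquad
  \langle I_p-\Pi_V,\Sigma_P\rangle,\qquad
  \max_{W\in\Ok}\langle \Pi_W-\Pi_V,\Sigma_P\rangle .
\]
Let $\cA$ be the set of orthogonal projectors of rank $0$, $p$, or $k$, respectively. Let $M_P:=\Sigma_P$ for an unnormalized loss and $M_P:=\Sigma_P/\Tr(\Sigma_P)$ for a normalized one. Then each of the six losses is
\begin{equation}\label{eq:form}
  \cL(V;P)=\max_{A\in\cA}\ \langle A-\Pi_V,\,M_P\rangle .
\end{equation}

\section{Robustness guarantees}\label{sec:robust}
\subsection{The population case}
Write $M_e:=M_{P_e}$ and define the class of targets
\[
  \cQ:=\bigl\{P : M_P\in\conv\{M_1,\dots,M_E\}\bigr\}.
\]
This is the class that \citet{fries} call $\cP$ for the unnormalized losses and $\cP_{\mathrm{norm}}$ for the normalized ones. The following statement is their main theorem (``Robustness of wcPCA'') together with its normalized version, that is, Theorems~6 and~7 in their Section~3.1.

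\begin{theorem}[Convex-hull robustness; \citealp{fries}]\label{thm:main}
In Setting~\ref{set:pop}, let $\cL$ be any of the six losses.
\begin{enumerate}[label=\roman*)]
  \item Every $V\in\Ok$ satisfies $\sup_{P\in\cQ}\cL(V;P)=\max_{e\in\E}\cL(V;P_e)$.
  \item If $V,W\in\Ok$ and $\max_e\cL(V;P_e)<\max_e\cL(W;P_e)$, then $\sup_{P\in\cQ}\cL(V;P)<\sup_{P\in\cQ}\cL(W;P)$.
  \item Every solution of~\eqref{eq:wc} minimizes $\sup_{P\in\cQ}\cL(\,\cdot\,;P)$ over $\Ok$.
  \item The conclusion of iii) can fail for \texttt{poolPCA} and for \texttt{sepPCA}.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of i), in Appendix~\ref{app:main}, uses only that the loss has convex sublevel sets as a function of $M_P$. No weaker property would suffice. Indeed, i) for arbitrary pairs of sources says that a sublevel set containing two matrices contains the segment between them.
\end{remark}

\subsection{Finite samples and consistency}
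Formula~\eqref{eq:form} also handles estimation error for all losses simultaneously.

\begin{setting}[Samples]\label{set:sample}
In Setting~\ref{set:pop}, let $X_e\in\R^{n_e\times p}$ have i.i.d.\ rows with law $P_e$, and suppose that $\hat\Sigma_e:=X_e^\top X_e/n_e$ has positive trace. Form $\hat M_e$ from $\hat\Sigma_e$ as $M_e$ is formed from $\Sigma_e$.
\end{setting}

The worst-case population loss and its plug-in estimate are
\[
  F(V):=\sup_{P\in\cQ}\cL(V;P),\qquad
  \hat F(V):=\max_{e\in\E}\max_{A\in\cA}\ \langle A-\Pi_V,\hat M_e\rangle .
\]
Let $\mathcal V^*$ be the set of minimizers of $F$, and let $\hat V$ be a measurable minimizer of $\hat F$. By Theorem~\ref{thm:main} for the sources $\mathcal N(0,\hat\Sigma_e)$, the estimator $\hat V$ is exactly optimal over the hull of the $\hat M_e$. Over the population hull, it is nearly optimal.

\begin{proposition}[Near-optimality and consistency]\label{prop:sample}
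In Setting~\ref{set:sample}, let $\cL$ be any of the six losses and put $\eta:=\sqrt p\,\max_e\|\hat M_e-M_e\|_F$.
\begin{enumerate}[label=\roman*)]
  \item For every sample, $|F(\hat V)-\hat F(\hat V)|\le\eta$ and $0\le F(\hat V)-\min F\le2\eta$.
  \item As $\min_e n_e\to\infty$, both $\eta$ and $\min_{V\in\mathcal V^*}d(\hat V,V)$ tend to zero in probability.
\end{enumerate}
\end{proposition}

This contains the consistency and asymptotic optimality results of \citet[Section~3.2]{fries}. They assume that the optimal subspace is unique and hypothesize that the assumption can be dropped. Proposition~\ref{prop:sample} confirms this, with consistency understood as convergence to the set of solutions.

\section{Extension: inductive matrix completion}\label{sec:mc}
Suppose that the sources are fully observed, but that a target observation $\mathbf{x}\sim P$ lacks the coordinates in a random set $S\subseteq\{1,\dots,p\}$. The set $S$ has law $Q$ and is independent of $\mathbf{x}$. Given $R\in\Ok$, we predict $\mathbf{x}$ by $\ell R^\top$, where $\ell\in\R^{1\times k}$ is any measurably chosen minimizer of $\sum_{i\notin S}(\mathbf{x}_i-[\ell R^\top]_i)^2$. The completion error is
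\[
  \cL_{P,Q}(R):=\Ex\,\|\mathbf{x}-\ell R^\top\|_2^2 .
\]
If $S$ is empty, this equals $\Lrcs(R;P)$, so minimizing the worst completion error over the sources is \texttt{maxRCS}. We call $R$ \emph{$\mu$-incoherent} if $\|R^{(i)}\|_2^2\le\mu^2k/p$ for all $i$. As above, $\cP$ is the class of distributions with covariance in $\conv\{\Sigma_1,\dots,\Sigma_E\}$.

\begin{theorem}[Sharp robustness for completion]\label{thm:mc}
In Setting~\ref{set:pop}, let $R^*$ be a $\mu$-incoherent solution of \texttt{maxRCS}. Let $\delta\in(0,1)$ and suppose that $|S|\le\delta p/(k\mu^2)$ almost surely. Then
\[
  \sup_{P\in\cP}\cL_{P,Q}(R^*)\ \le\ \frac1{1-\delta}\ \inf_{R\in\Ok}\ \sup_{P\in\cP}\cL_{P,Q}(R).
\]
For every rational $\delta\in(0,1)$, there is an instance in which equality holds.
\end{theorem}

\citet[Section~4.2]{fries} obtain the factor $1+\epsilon$ when $\delta=\epsilon/(1+2\epsilon)$. Theorem~\ref{thm:mc} implies their result, because it gives this factor for the larger value $\delta=\epsilon/(1+\epsilon)$.

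\section{Discussion}
The six versions of worst-case PCA generally select different subspaces, but they are robust for the same reason: a bound on any of their losses is a system of linear constraints on the (normalized) covariance. The particular benchmarks play no role in Theorem~\ref{thm:main}\,i)--iii), which hold for~\eqref{eq:form} with any nonempty compact set $\cA$. For example, taking $\cA$ to be a single projector covers the excess error over a representation that is already in use. As in \citet{fries}, the completion guarantee needs fully observed sources, and our argument does not address missing entries in the sources.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\paragraph{Proof of i)--iii).}
Fix $V$ and let $t:=\max_e\cL(V;P_e)$. By~\eqref{eq:form}, $\cL(V;P)\le t$ holds exactly when $M_P$ lies in
\[
  \bigcap_{A\in\cA}\bigl\{M:\langle A-\Pi_V,M\rangle\le t\bigr\}.
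\]
This set is convex and contains every $M_e$, so it contains $M_P$ for every $P\in\cQ$. The value $t$ is attained at a source, which belongs to $\cQ$. This proves i). The two sides of i) are thus the same function of $V$, which gives ii) and iii).

\paragraph{Proof of iv).}
In Example~\ref{ex}, both covariances have trace one and rank one, so normalization has no effect and the regret equals the reconstruction error. Each loss is therefore $\cL(v;P_e)=c-v_e^2$, with $c=0$ for the two variance losses and $c=1$ for the others. By i), the worst case over $\cQ$ is $c$ for both baselines, but $c-1/2$ for $(1,1)^\top/\sqrt2$.
\qed

\subsection{Proof of Proposition~\ref{prop:sample}}
\paragraph{Proof of i).}
By Theorem~\ref{thm:main}\,i) and~\eqref{eq:form}, $F(V)=\max_e\max_A\langle A-\Pi_V,M_e\rangle$. A difference of two orthogonal projectors has its eigenvalues in $[-1,1]$, so $\|A-\Pi_V\|_F\le\sqrt p$. By Cauchy--Schwarz, replacing $M_e$ with $\hat M_e$ changes each term of the maximum by at most $\eta$. Hence $|F-\hat F|\le\eta$ on $\Ok$, and for $V^*\in\mathcal V^*$,
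\[
  F(V^*)\le F(\hat V)\le\hat F(\hat V)+\eta\le\hat F(V^*)+\eta\le F(V^*)+2\eta .
\]

\paragraph{Proof of ii).}
The law of large numbers gives $\hat\Sigma_e\to\Sigma_e$ in probability, and $\Sigma\mapsto\Sigma/\Tr(\Sigma)$ is continuous at $\Sigma_e$. As $\E$ is finite, $\eta\to0$ in probability. Now fix $\epsilon>0$ and let $K$ be the compact set of $W\in\Ok$ with $\min_{V\in\mathcal V^*}d(W,V)\ge\epsilon$. We may assume that $K$ is nonempty. The function $F=\max_e\cL(\,\cdot\,;P_e)$ is continuous and $K$ is disjoint from $\mathcal V^*$, so $\gamma:=\min_KF-\min F>0$. By i), $\Pr(\hat V\in K)\le\Pr(2\eta\ge\gamma)\to0$.
\qed

\subsection{Proof of Theorem~\ref{thm:mc}}
\paragraph{The inequality.}
Fix $x$, $S$, and $R\in\Ok$, and let $r:=x-\ell R^\top$ be the residual. Since $r(I_p-\Pi_R)=x(I_p-\Pi_R)$ and $\|r\Pi_R\|_2=\|rR\|_2$, Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
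  \|r\|_2^2=\|x-x\Pi_R\|_2^2+\|rR\|_2^2 .
\end{equation}
Taking expectations shows that $\Lrcs(R;P)\le\cL_{P,Q}(R)$ for all $R$ and $P$.

The normal equations for $\ell$ are $\sum_{i\notin S}r_iR^{(i)}=0$, so $rR=\sum_{i\in S}r_iR^{(i)}$. For $R=R^*$ and $|S|\le\delta p/(k\mu^2)$, Cauchy--Schwarz and incoherence yield
\[
  \|rR\|_2^2\le\|r\|_2^2\sum_{i\in S}\|R^{(i)}\|_2^2\le\delta\|r\|_2^2 .
\]
By~\eqref{eq:pyth}, $(1-\delta)\|r\|_2^2\le\|x-x\Pi_{R^*}\|_2^2$, and hence $(1-\delta)\cL_{P,Q}(R^*)\le\Lrcs(R^*;P)$. With Theorem~\ref{thm:main}\,iii) for the middle step, every $R\in\Ok$ satisfies
\[
  (1-\delta)\sup_{P\in\cP}\cL_{P,Q}(R^*)
  \le\sup_{P\in\cP}\Lrcs(R^*;P)
  \le\sup_{P\in\cP}\Lrcs(R;P)
  \le\sup_{P\in\cP}\cL_{P,Q}(R).
\]

\paragraph{Sharpness.}
Write $\delta=s/p$ with integers $0<s<p$. Take $k=\mu=E=1$ and the fixed set $S=\{1,\dots,s\}$. Let $a$ and $b$ be the indicator row vectors of $S$ and of its complement, scaled to unit length, and let $\Sigma_1:=a^\top a+b^\top b$. Under every $P\in\cP$, we have $\mathbf{x}=\alpha a+\beta b$ almost surely, where $\alpha$ and $\beta$ are centered, uncorrelated, and of unit variance.

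Every unit vector in the span of $a^\top$ and $b^\top$ solves \texttt{maxRCS}. One such vector is
\[
  R^*:=\bigl(\sqrt\delta\,a+\sqrt{1-\delta}\,b\bigr)^\top=p^{-1/2}(1,\dots,1)^\top,
\]
which is $1$-incoherent. It gives $\ell=\beta/\sqrt{1-\delta}$ and $r=\bigl(\alpha-\beta\sqrt{\delta/(1-\delta)}\bigr)a$, so
\[
  \cL_{P,Q}(R^*)=1+\frac{\delta}{1-\delta}=\frac1{1-\delta}.
\]
The choice $R=b^\top$ gives $r=\alpha a$ and $\cL_{P,Q}(R)=1$. The inequality of the theorem is therefore an equality in this instance.
\qed

\end{document}
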